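# EXACTNESS OF THE HILBERT INTEGRAL WITHOUT DESCRIPTIVE MAPS: THE SHARP ORDER OF SMOOTHNESS AT FOCAL POINTS

Claude

*Autonomous unpublished manuscript*

## Introduction

Young's theory of concourses of flights [15] extends the method of Weierstrass to families of extremals which cover an arbitrary set $D$, possibly several times. Nowakowski [8] and Susłowska [12] carried it over to Bolza problems. The main theorem of [12], Theorem 7.1, states that $D$ is exact:

$$\int_C y(x)\,dx=J(x_1)-J(x_2)$$

along every rectifiable curve $C\subset D$ from $x_1$ to $x_2$ on which the cost $J$ is bounded, whichever conjugate vectors $y(x)$ are selected. That theorem rests on two geometric hypotheses. The parametrizations must be *descriptive* (hypothesis H4), so that rectifiable curves lift locally to rectifiable curves. The decomposition of $D$ must be *repairable*, so that curves can be rebuilt from arcs lying in single pieces. Both hypotheses concern all rectifiable curves, and the first already fails for $\sigma\mapsto\sigma^3$.

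We replace both by a local smoothness condition and by continuity of $J$ along the curve, which is necessary for exactness. Let $d$ be the dimension of the kernel of the differential of the parametrization at a point, that is, the multiplicity of the focal point. It is enough that near this point

- the state and the cost are of class $C^{\max(d,1)}$, with no regularity of the conjugate vectors; or
- the state and the cost are of class $C^{k,\alpha}$ and the conjugate vector is single-valued of class $C^{0,\beta}$, where $k\ge1$, $\alpha,\beta\in[0,1]$ and $k+\alpha+\beta\ge d$.

For countably many such families, under the integrability hypothesis H6 of [12], a curve is exact if and only if $J$ is continuous along it (Theorem 5.1). Nothing is assumed about the shape of $D$ or about how the families fit together. A necessary and sufficient condition for a minimum among trajectories in $D$ follows (Theorem 5.2).

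For $d\le1$ no smoothness beyond that of [12] is needed. For $d\ge2$ we ask for more, and this is unavoidable. Whenever $k+\alpha+\beta<d$, there is a family of that smoothness which satisfies all the hypotheses of [12] except H4, and for which both exactness and optimality fail (Theorem 6.1).

The regular synthesis theorems of Boltyanskii [4] and of Piccoli and Sussmann [10], and the verification theorems of Garavello [5], give another approach to optimality. They perturb the competing trajectory away from an exceptional set. They therefore need room for the perturbation, and they do not give exactness along curves inside that set. On the other hand, [5] and [10] require less differentiability than we do at multiple focal points, and Theorem 5.2 does not contain them. Exactness is also the defining property of the conservative fields of Bolte and Pauwels [2]. For value functions of parametric optimization problems it is proved in [9] and [3], for data definable in an o-minimal structure. Our data need not be definable.

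The main step is a theorem of Sard type along curves (Lemma 4.2). Its proof combines Yomdin's method of polynomial approximation [14] with the quasi-convex decomposition of Kurdyka and Parusiński [6], [7]. The use of density points in the limiting case follows an idea of Bates [1]. The counterexample is built on a function of Whitney's type [13].

## 1. Preliminary notes and assumptions

Let $U\subset\mathbb R^r$. Let $f:\mathbb R^n\times U\to\mathbb R^n$ and $f^0:\mathbb R^n\times U\to\mathbb R$ be Borel functions, locally Lipschitz in $x$, and let $l:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Put $H(x,y,u)=yf(x,u)-f^0(x,u)$.

DEFINITION 1.1. An *admissible pair* on $[t_0,1]$, where $t_0\le1$, consists of a measurable $u$ with values in $U$ and an absolutely continuous $x$ such that $\dot x=f(x,u)$ a.e. and $f^0(x,u)$ is summable. Its *cost* is

$$I(x,u)=l(x(1))+\int_{t_0}^1f^0(x(t),u(t))\,dt .$$

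The duration is thus free. A fixed duration is obtained by adjoining $t$ to the state and putting $l=+\infty$ for $t\ne1$.

DEFINITION 1.2. A *canonical line of flight* is an admissible pair of finite cost together with an absolutely continuous $y$ such that, almost everywhere,

$$-\dot y\in\partial_xH(x,y,u),\qquad H(x,y,u)=\max_{w\in U}H(x,y,w)=0. \tag{1.1}$$

Here $\partial$ denotes Clarke's generalized gradient. Transversality will be imposed where it is used.

Hölder conditions are understood locally. We put $C^{k,0}=C^k$, so that $C^{0,0}$ means continuous. A *null set* is a set of Lebesgue outer measure zero.

## 2. Sheets of flights

DEFINITION 2.1. A *sheet* consists of an open set $\Omega\subset\mathbb R^m$, a $C^1$ map $\Phi=(X,A):\Omega\to\mathbb R^n\times\mathbb R$, and sets $\mathcal Y(\theta)\subset\mathbb R^n$, possibly empty, such that

$$A'(\theta)+yX'(\theta)=0\qquad\text{for all }\theta\in\Omega,\ y\in\mathcal Y(\theta). \tag{2.1}$$

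The number $d(\theta)=\dim\ker X'(\theta)$ is the *multiplicity* of $\theta$.

Here $X$ stands for the state, $A$ for the remaining cost and $\mathcal Y$ for the conjugate vectors.

DEFINITION 2.2. A point $\theta\in\Omega$ is *regular* if one of the following conditions holds on a neighbourhood of $\theta$.

R1. $\Phi$ is of class $C^{\max(d(\theta),1)}$.

R2. $\Phi$ is of class $C^{k,\alpha}$ and $\mathcal Y$ is a single-valued function of class $C^{0,\beta}$, where $k\ge1$ is an integer, $\alpha,\beta\in[0,1]$ and $k+\alpha+\beta\ge d(\theta)$.

Every point of multiplicity at most one is regular. So is every point of multiplicity two when $\mathcal Y$ is a Lipschitz function, and every point when $\Phi\in C^\infty$.

For the sprays of [12], with $\theta=(t,\sigma)$, identity (2.1) comes from formula (1.6) and Lemmas 4.3, 4.5 and 5.1 of that paper. The passage from one spray to the next there uses H4. We therefore derive (2.1) directly, by a form of the classical computation of the differential of the cost (compare [10]). It allows infinitely many switchings.

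LEMMA 2.1. *Let $f,f^0,f_x,f^0_x$ be continuous. Let $(x,y,u)(t,\sigma)$, $t\in[t_0,1]$, be canonical lines of flight, where $\sigma$ runs over an open set $G$ and the controls take values in a compact subset of $U$. Suppose that for each $\sigma\in G$, as $\bar\sigma\to\sigma$,*

(i) *$\sup_t|x(t,\bar\sigma)-x(t,\sigma)|=O(|\bar\sigma-\sigma|)$ and $u(\cdot,\bar\sigma)\to u(\cdot,\sigma)$ in measure;*

(ii) *$l(x(1,\bar\sigma))-l(x(1,\sigma))+y(1,\sigma)\big(x(1,\bar\sigma)-x(1,\sigma)\big)\ge-o(|\bar\sigma-\sigma|)$.*

*Let $a(t,\sigma)$ be the cost of the line $\sigma$ on $[t,1]$. Let $X,A,\mathcal Y$ be the compositions of $x,a,y$ with a locally Lipschitz map $\Omega\to[t_0,1]\times G$. If $X$ and $A$ are of class $C^1$, then they form a sheet with $\mathcal Y$.*

Proof. Write $x,y,u$ for the line $\sigma$ and $\bar x,\bar u$ for the line $\bar\sigma$. Put

$$E(t)=a(t,\bar\sigma)-a(t,\sigma)+y(t)(\bar x(t)-x(t)).$$

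By (1.1), almost everywhere,

$$\begin{aligned}\dot E&=H(\bar x,y,\bar u)-H(x,y,u)-H_x(x,y,u)(\bar x-x)\\&\le H(\bar x,y,\bar u)-H(x,y,\bar u)-H_x(x,y,u)(\bar x-x)\le e(t)|\bar x-x|,\end{aligned}$$

where $e(t)$ is the maximum of $|H_x(z,y,\bar u)-H_x(x,y,u)|$ over the segment $z\in[x,\bar x]$. The functions $e$ are uniformly bounded and tend to zero in measure. Hence (i) and (ii) give $E(t)\ge-o(|\bar\sigma-\sigma|)$ uniformly in $t$.

Since $f^0=y\dot x$ along the line $\sigma$,

$$\begin{aligned}&a(\bar t,\bar\sigma)-a(t,\sigma)+y(t)(\bar x(\bar t)-x(t))\\&\qquad=E(\bar t)+(y(t)-y(\bar t))(\bar x(\bar t)-x(\bar t))+\int_t^{\bar t}(y(t)-y(\tau))\dot x(\tau)\,d\tau .\end{aligned}$$

The right-hand side is at least $-o(|\bar t-t|+|\bar\sigma-\sigma|)$. Thus the linear form $A'(\theta)+yX'(\theta)$ is nonnegative, and so it is zero. ∎

## 3. Loose concourses and the Hilbert integral

DEFINITION 3.1. A *loose concourse* consists of a set $D\subset\mathbb R^n$, a function $J:D\to\mathbb R$, nonempty sets $Y(x)\subset\mathbb R^n$ for $x\in D$, and at most countably many sheets, with the following property. For each $x\in D$ and $y\in Y(x)$ there is a point $\theta$ of one of the sheets such that

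$$\Phi(\theta)=(x,J(x)),\qquad y\in\mathcal Y(\theta).$$

The vector $y\in Y(x)$ is *regular* if $\theta$ can be chosen regular. The loose concourse is *regular* if all these vectors are regular.

The sheets may have different dimensions and may overlap in any way. Extremals of different costs may pass through one point, in which case $J$ selects one of the costs.

DEFINITION 3.2. An absolutely continuous curve $v:[a,b]\to D$ is *exact* if $J\circ v$ is absolutely continuous and, for almost every $s$,

$$(J\circ v)'(s)+yv'(s)=0\qquad\text{for all }y\in Y(v(s)). \tag{3.1}$$

A subset of $D$ is *exact* if every rectifiable curve in it on which $J$ is bounded is exact when parametrized by arc length.

Equivalently, $yv'(s)$ is almost everywhere independent of $y\in Y(v(s))$, and the Hilbert integral $\int y\,dx$ over each subarc equals the decrease of $J$. This is the notion used in [12].

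We say that $v$ *satisfies* H6 if there are a selection $y(x)\in Y(x)$ and a summable function $h$ with $y(v(s))v'(s)\le h(s)$ a.e. This holds for all $v$ if $Y$ has a locally bounded selection.

DEFINITION 3.3 (compare [10], [5]). A function $g:[a,b]\to\mathbb R$ has *no downward jumps* if

$$\liminf_{s'\uparrow s}g(s')\le g(s)\quad(a<s\le b),\qquad g(s)\le\liminf_{s'\downarrow s}g(s')\quad(a\le s<b).$$

## 4. Auxiliary lemmas

We use the following theorem of Kurdyka and Parusiński [7, Section 1], which is the version with parameters of a theorem of Kurdyka [6].

*Let $S\subset\mathbb R^N\times\mathbb R^P$ be semialgebraic. There are a constant $L$ and a finite partition of $S$ into sets $S^i$ such that, for every $p\in\mathbb R^P$, any two points $z,z'$ of a fibre $S^i_p$ can be joined in that fibre by a path of length at most $L|z-z'|$.*

LEMMA 4.1. *For given $m,\nu,k$ there is $M\ge1$ with the following property. Let $q:\mathbb R^m\to\mathbb R^\nu$ be a polynomial map of degree at most $k$, let $\pi_0\in\mathbb R^\nu$ be a covector, and let $\eta,\varepsilon,\lambda>0$. Then the set*

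$$Z=\{\zeta:\ |\zeta|\le1,\ |\pi q'(\zeta)|\le\varepsilon\text{ for some }\pi\text{ with }|\pi-\pi_0|\le\eta\}$$

*is a union of at most $M$ pieces such that any two points $\zeta_1,\zeta_2$ of one piece are joined by a Lipschitz path in $Z$ along which*

$$\int(\lambda|d\zeta|+|dq|)\le M\big(\lambda+|q(\zeta_1)-q(\zeta_2)|\big). \tag{4.1}$$

*In particular, taking $\pi_0=0$, this holds for the whole unit ball.*

Proof. By the Tarski–Seidenberg theorem, the sets $\{(\lambda\zeta,q(\zeta)):\zeta\in Z\}$ are the fibres of one semialgebraic set, the parameters being $\pi_0,\eta,\varepsilon,\lambda$ and the coefficients of $q$. The theorem just quoted gives a bounded number of pieces. It also gives paths along which the integral in (4.1) is at most $2L(2\lambda+|q(\zeta_1)-q(\zeta_2)|)$. ∎

Let $\Omega\subset\mathbb R^m$ be open, let $\Phi:\Omega\to\mathbb R^\nu$ be of class $C^1$, and fix an integer $d\ge0$. Let $\Gamma$ be an arbitrary map of an interval into $\mathbb R^\nu$. Call $(s,\theta,\pi)$ a *crossing* if $\Gamma$ is differentiable at $s$ and

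$$\Gamma(s)=\Phi(\theta),\qquad\dim\ker\Phi'(\theta)=d,\qquad\pi\Phi'(\theta)=0,\qquad\pi\Gamma'(s)\ne0 .$$

LEMMA 4.2. *The numbers $s$ which occur in crossings form a null set in each of the following cases.*

(A) *$\Phi\in C^k$ with $k=\max(d,1)$.*

(B) *$\Phi\in C^{k,\alpha}$, a map $\Pi\in C^{0,\beta}$ satisfies $\Pi\Phi'=0$ on $\Omega$, and only crossings with $\pi=\Pi(\theta)$ are counted. Here $k\ge1$, $\alpha,\beta\in[0,1]$ and $k+\alpha+\beta\ge d$.*

Proof. In case (A) put $\alpha=0$.

*Step 1. Reduction to a set in $\mathbb R^d$.* For an integer $j\ge1$, let $B_j$ be the set of crossings such that, whenever $|s'-s|\le1/j$,

$$|\Gamma(s')-\Gamma(s)|\le j|s'-s|,\qquad|\pi(\Gamma(s')-\Gamma(s))|\ge\frac2j|s'-s| .$$

Every crossing lies in some $B_j$. By Lindelöf's theorem, it suffices to show that each $(s_0,\theta_0,\pi_0)\in B_j$ has a neighbourhood $B$ in $B_j$ whose projection on the $s$-axis is null.

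The rank of $\Phi'(\theta_0)$ is $m-d$. By the inverse function theorem we may take local coordinates $\theta=(\tau,\xi)\in\mathbb R^{m-d}\times\mathbb R^d$ in which $\tau$ consists of $m-d$ of the components of $\Phi$. This change preserves the classes of $\Phi$ and $\Pi$.

Take $M$ from Lemma 4.1 and put $\eta=1/(2Mj^2)$. Choose a small closed ball $V$ centred at $\theta_0$ on which $|\pi_0\Phi'|\le\eta$. Let $B$ consist of the crossings in $B_j$ with $|s-s_0|<1/(2j)$, $|\pi-\pi_0|<\eta$, and $\theta$ in the concentric ball of half the radius.

Write $\Delta$ for differences between two elements of $B$. If $|\pi_1-\pi_0|\le\eta$, then $|\pi_1\Delta\Phi|\ge(2/j-2\eta j)|\Delta s|\ge|\Delta s|/j$. Therefore

$$|\Delta s|\le j|\pi_1\Delta\Phi|,\qquad|\Delta\Phi|\le j^2|\pi_1\Delta\Phi| . \tag{4.2}$$

With $\pi_1=\pi_0$ we get

$$|\Delta\tau|\le|\Delta\Phi|\le j^2\eta|\Delta\theta|\le\tfrac12(|\Delta\tau|+|\Delta\xi|),$$

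so that $|\Delta\tau|\le|\Delta\xi|$. Hence on $B$ the coordinate $\xi$ determines $\theta=\theta(\xi)=(\tau(\xi),\xi)$ and, by (4.2), also $s=s(\xi)$.

If $d=0$, only one value of $s$ occurs. Let $d\ge1$, and let $K\subset\mathbb R^d$ be the bounded set of values of $\xi$ on $B$. We must prove that $s(K)$ is null.

*Step 2. An estimate on small balls.* For $\xi_1\in K$ put $\theta_1=\theta(\xi_1)$ and $K(\xi_1,r)=\{\xi\in K:|\xi-\xi_1|\le r\}$. In this step $r$ is small, uniformly in $\xi_1$, and the constants $C$ do not depend on $\xi_1$ or $r$.

For $\xi\in K(\xi_1,r)$ we can write $\theta(\xi)=\theta_1+2r\zeta$ with $|\zeta|\le1$. Let $q$ be the Taylor polynomial of degree $k$ at $0$ of $\psi(\zeta)=\Phi(\theta_1+2r\zeta)$. On the unit ball,

$$|\psi-q|\le\varepsilon,\qquad|\psi'-q'|\le\varepsilon, \tag{4.3}$$

where $\varepsilon=\varepsilon(r)>0$ does not depend on $\xi_1$. We can take $\varepsilon(r)=Cr^{k+\alpha}$ if $\alpha>0$, and $\varepsilon(r)=o(r^k)$ if $\alpha=0$.

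In case (A), put $c=|\pi_0|+1$. Apply Lemma 4.1 with $c\varepsilon$ in place of $\varepsilon$ and with $\lambda=c\varepsilon/\eta$. The points $\zeta$ coming from $K(\xi_1,r)$ lie in $Z$, by (4.3) and the equality $\pi\psi'(\zeta)=0$. Along a path in $Z$,

$$|\pi_0\,dq|\le\eta|dq|+c\varepsilon|d\zeta|=\eta(|dq|+\lambda|d\zeta|).$$

For two crossings in the same piece, (4.1) thus gives $|\pi_0\Delta q|\le\eta M(\lambda+|\Delta q|)$. By (4.3) and (4.2),

$$|\pi_0\Delta\Phi|\le\eta M|\Delta\Phi|+C\varepsilon\le\tfrac12|\pi_0\Delta\Phi|+C\varepsilon .$$

Hence $|\Delta s|\le C\varepsilon$, and $s(K(\xi_1,r))$ has outer measure at most $CM\varepsilon(r)=o(r^d)$.

In case (B), apply Lemma 4.1 to the whole ball with $\lambda=\varepsilon$, and put $\pi_1=\Pi(\theta_1)$. Let $\omega(r)$ be the modulus of continuity of $\Pi$ on $V$ at distance $2r$. Then $\omega(r)=O(r^\beta)$ and $\omega(r)\to0$. Since $\Pi\Phi'=0$, along any Lipschitz path in the ball,

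$$|\pi_1\,d\psi|\le\omega(r)|d\psi|\le\omega(r)(|dq|+\varepsilon|d\zeta|).$$

For two crossings in the same piece it follows that

$$|\pi_1\Delta\Phi|\le M\omega(r)(3\varepsilon+|\Delta\Phi|).$$

For small $r$, (4.2) lets us absorb the last term, and we get $|\Delta s|\le C\omega(r)\varepsilon(r)$. Thus

$$s(K(\xi_1,r))\text{ has outer measure at most }C\omega(r)\varepsilon(r). \tag{4.4}$$

This bound is $o(r^d)$ if $k+\alpha+\beta>d$, if $\alpha=0$, or if $\beta=0$.

The set $K$ is covered by $O(r^{-d})$ sets $K(\xi_1,r)$. Letting $r\to0$ proves the lemma, except in case (B) with $k+\alpha+\beta=d$ and $\alpha,\beta>0$.

*Step 3. The limiting case.* The bound in (4.4) is now $Cr^d$, so $s$ maps null subsets of $K$ to null sets. It therefore suffices to treat the set $K_0$ of points of $K$ which are density points of its closure.

Fix $\xi_1\in K_0$, write $\theta_1=(\tau_1,\xi_1)$, and put

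$$\rho(r)=\sup_{\xi\in K(\xi_1,r)}|\Phi(\theta(\xi))-\Phi(\theta_1)|,\qquad F(\zeta)=\Phi(\tau_1,\xi_1+r\zeta)-\Phi(\theta_1).$$

Here $\zeta$ runs over the unit ball of $\mathbb R^d$, and $\|\cdot\|$ will denote the maximum over that ball.

For $\xi\in K(\xi_1,r)$ we have $|\tau(\xi)-\tau_1|\le\rho(r)$. Hence $|F(\zeta)|\le C\rho(r)$ whenever $\xi_1+r\zeta\in K$. By density, every point of the unit ball lies within a distance $\kappa(r)\to0$ of such a $\zeta$. Thus

$$\|F\|\le C\rho(r)+\kappa(r)\|F'\| .$$

Since $k+\alpha>1$, the interpolation inequality for Hölder norms gives, for each $\delta>0$,

$$\|F'\|\le C_\delta\|F\|+\delta[F^{(k)}]_\alpha\le C_\delta\|F\|+C\delta r^{k+\alpha}.$$

For small $r$ these two inequalities give $\|F'\|\le C'_\delta\rho(r)+C\delta r^{k+\alpha}$, where $C$ does not depend on $\delta$.

Join $\theta_1$ to $\theta(\xi)$ by the broken line through $(\tau_1,\xi)$. It stays within $2r$ of $\theta_1$, and its image under $\Phi$ has length at most $\|F'\|+C\rho(r)$. Integrating $\pi_1d\Phi=(\pi_1-\Pi)d\Phi$ along it and using (4.2), we obtain

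$$\rho(r)\le r^\beta\big(C''_\delta\rho(r)+C\delta r^{k+\alpha}\big).$$

Hence $\rho(r)\le2C\delta r^d$ for small $r$. As $\delta$ is arbitrary, (4.2) shows that $\operatorname{diam}s(K(\xi_1,r))=o(r^d)$.

Given $\delta>0$, choose for each $\xi_1\in K_0$ a radius $r\le1$ with $\operatorname{diam}s(K(\xi_1,5r))\le\delta r^d$. By Vitali's covering lemma, there are disjoint balls of these radii $r_i$ whose fivefold enlargements cover $K_0$. The outer measure of $s(K_0)$ is then at most $\delta\sum r_i^d\le C\delta$. So $s(K_0)$ is null. ∎

LEMMA 4.3. *Let a loose concourse be given, and let $v$ be any map of an interval into $D$. At almost every $s$ at which both $v$ and $J\circ v$ are differentiable, we have $(J\circ v)'(s)+yv'(s)=0$ for all regular $y\in Y(v(s))$.*

Proof. Put $\Gamma=(v,J\circ v)$. If $\mathcal Y(\theta)\neq\emptyset$, then $\ker\Phi'(\theta)=\ker X'(\theta)$ by (2.1). A regular $y$ which violates the equality therefore gives a crossing $(s,\theta,(y,1))$ at a regular point $\theta$ of some sheet, with $d=d(\theta)$.

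For each sheet and each $d$, the regular points of multiplicity $d$ are covered by countably many open sets on which R1 or R2 holds. On these sets apply Lemma 4.2, in case (A) or in case (B) with $\Pi=(\mathcal Y,1)$ respectively. ∎

The next lemma excludes a singular part of $J\circ v$. As in Zygmund's criterion of monotonicity (see [11]), we argue on the values of the function rather than on its arguments.

LEMMA 4.4. *Let a regular loose concourse be given. Let $v:[a,b]\to D$ be absolutely continuous and let $h$ be summable. Suppose that $J\circ v$ has no downward jumps, and that for almost every $s$ some $y\in Y(v(s))$ satisfies $yv'(s)\le h(s)$. Then*

$$g(s)=J(v(s))+\int_a^sh$$

*is nondecreasing.*

Proof. Put $F(s)=\int_a^sh$. Taking $\int_a^s(1+|v'|+|h|)$ as a new parameter, we may assume that $v$ and $F$ are Lipschitz.

Suppose that the assertion fails. After passing to a subinterval, $g(b)<g(a)$. For $g(b)<c<g(a)$ put

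$$s(c)=\inf\{s:g(s)<c\}.$$

We claim that $g(s(c))=c$. The inequality $g(s(c))\ge c$ is clear if $s(c)=a$, and otherwise follows from the first condition of Definition 3.3. Consequently $s(c)$ is a limit from the right of points where $g<c$, and the second condition gives $g(s(c))\le c$.

Thus, with $\tilde v(c)=v(s(c))$,

$$J(\tilde v(c))=c-F(s(c)).$$

The function $s(c)$ is nonincreasing, so it has a finite derivative $s'(c)\le0$ almost everywhere.

If $s'(c)=0$, the Lipschitz property gives $\tilde v'(c)=0$ and $(J\circ\tilde v)'(c)=1$.

The set where $s'(c)<0$ is a countable union of sets on which $s$ has a Lipschitz inverse. So for almost every $c$ in this set, $s(c)$ is a point at which $v'$ exists, $F'=h$, and some $y\in Y(\tilde v(c))$ satisfies $yv'\le h$. Then

$$(J\circ\tilde v)'(c)+y\tilde v'(c)=1+\big(yv'(s(c))-h(s(c))\big)s'(c)\ge1 .$$

In both cases the equality of Lemma 4.3 fails for $\tilde v$. It thus fails at almost every point of an interval, which is a contradiction. ∎

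## 5. The conditions for exactness and for a minimum

THEOREM 5.1 (main theorem). *Let a regular loose concourse be given. For an absolutely continuous curve $v:[a,b]\to D$ the following conditions are equivalent:*

(a) *$v$ is exact;*

(b) *$J\circ v$ is continuous and $v$ satisfies* H6;

(c) *$J\circ v$ is continuous and of bounded variation.*

*In particular, suppose that* H6 *holds on the rectifiable curves in $D$ on which $J$ is bounded. Then $D$ is exact if and only if $J$ is continuous along each of them.*

Proof. Put $w=J\circ v$.

If (a) holds, then (b) holds with any selection and $h=-w'$.

If (b) holds, then $w+\int h$ is nondecreasing by Lemma 4.4, which gives (c).

Assume (c). Then $w'$ exists almost everywhere and is summable, and (3.1) holds almost everywhere by Lemma 4.3. Lemma 4.4 with $h=-w'$ gives

$$w(s_2)-w(s_1)\ge\int_{s_1}^{s_2}w'\qquad(s_1<s_2).$$

The same argument for the reversed curve gives the opposite inequality. Hence $w$ is absolutely continuous, and $v$ is exact. ∎

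REMARK. The theorem can be combined with that of [12]. Let $D_0$ be a relatively open subset of $D$ which is already known to be exact, for example by Theorem 7.1 of [12]. Then Theorem 5.1 holds with regularity assumed only for $x\in D\setminus D_0$.

Indeed, let $J\circ v$ be continuous. Then (3.1) holds almost everywhere on the relatively open set $v^{-1}(D_0)$, and the function $g$ of Lemma 4.4 is locally nondecreasing there. No point $s(c)$ can lie in that set, so both proofs use Lemma 4.3 only over $D\setminus D_0$.

For compact families, continuity follows from the synchronization condition of [12], which says that lines through one point have equal costs.

COROLLARY. *Let finitely many sheets $(\Omega_i,X_i,A_i,\mathcal Y_i)$ be given, with $\mathcal Y_i$ single-valued and continuous. Let $K_i\subset\Omega_i$ be compact sets of regular points. Suppose that*

$$X_i(\theta)=X_j(\bar\theta)\ \Longrightarrow\ A_i(\theta)=A_j(\bar\theta)\qquad(\theta\in K_i,\ \bar\theta\in K_j).$$

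*On $D=\bigcup X_i(K_i)$, let $J(x)$ be this common value, and let $Y(x)$ consist of the vectors $\mathcal Y_i(\theta)$ with $\theta\in K_i$ and $X_i(\theta)=x$. Then every absolutely continuous curve in $D$ is exact.*

Proof. The graph of $J$ is compact, so $J$ is continuous. The sets $Y(x)$ are uniformly bounded, so H6 holds. Apply Theorem 5.1. ∎

THEOREM 5.2. *Let a regular loose concourse be given. Assume that for each $x\in D$*

(i) *some $y\in Y(x)$ satisfies $H(x,y,u)\le0$ for all $u\in U$;*

(ii) *$J(x)$ is the cost of an admissible pair whose trajectory starts at $x$ and lies in $D$.*

*Then the following conditions are equivalent:*

(a) *each pair in* (ii) *minimizes $I$ among the admissible pairs which have the same initial state and whose trajectories lie in $D$;*

(b) *$J\le l$ on $D$, and $J$ has no downward jumps along any admissible trajectory in $D$.*

Proof. Assume (b), and let $(x,u)$ be an admissible pair in $D$. By (i), Lemma 4.4 applies with $v=x$ and $h=f^0(x,u)$. Hence

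$$J(x(t_0))\le J(x(1))+\int_{t_0}^1f^0(x,u)\,dt\le I(x,u),$$

which proves (a).

Assume (a). Pairs of zero duration give $J\le l$. Given an admissible pair in $D$ and $t_1<t_2$, follow it on $[t_1,t_2]$ and continue with the pair from (ii) starting at $x(t_2)$. After a shift of time this is an admissible pair, so

$$J(x(t_1))\le\int_{t_1}^{t_2}f^0(x,u)\,dt+J(x(t_2)).$$

Thus $J\circ x$ differs from a nondecreasing function by a continuous one, and it has no downward jumps. ∎

## 6. Sharpness of the smoothness condition

THEOREM 6.1. *Let $k\ge1$ and $d$ be integers, let $\alpha,\beta\in[0,1]$, and suppose that $k+\alpha+\beta<d$.*

(a) *There is a sheet with $\Omega=\mathbb R^d$ and $n=2$, hence of multiplicity at most $d$, with the following properties. The maps $\Phi\in C^{k,\alpha}$ and $\mathcal Y\in C^{0,\beta}$ are single-valued and compactly supported, and $A=J\circ X$ with $J(x)=x_1$. The compact set $D=X(\mathbb R^d)$ contains a segment which is not exact.*

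(b) *This sheet comes from a single synchronized family of lines of flight of a Bolza problem on $[0,1]$. The family satisfies the maximum principle, the condition $-y(1)\in\partial l(x(1))$, and hypotheses* H1–H3, H5, H6 *of* [12]*. One of its lines is not optimal among the trajectories lying in $D$.*

Proof. (a) Choose $a>k+\alpha$ and $b>\beta$ with $a+b<d$. Put $N=2^d$ and $\lambda=2^{-d/(a+b)}$, so that $\lambda<1/2$ and $\lambda^{a+b}=1/N$.

In the interior of $Q=[0,1]^d$ choose disjoint closed cubes $Q_i=S_i(Q)$, $i=0,\dots,N-1$, where each $S_i$ is a homothety of ratio $\lambda$. For a word $\mathbf i=i_1\dots i_p$, possibly empty, put $S_{\mathbf i}=S_{i_1}\circ\dots\circ S_{i_p}$ and $|\mathbf i|=p$. Define

$$\mathcal K=\bigcap_p\bigcup_{|\mathbf i|=p}S_{\mathbf i}(Q),\qquad\Sigma=\operatorname{int}Q\setminus\bigcup_iQ_i .$$

The sets $S_{\mathbf i}(\Sigma)$ are pairwise disjoint and do not meet $\mathcal K$.

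For $g\in C_c^\infty(\operatorname{int}Q)$, extended by zero, and $\mu>0$, put

$$T_\mu g=\sum_{\mathbf i}\lambda^{\mu|\mathbf i|}\,g\circ S_{\mathbf i}^{-1}.$$

The terms with $|\mathbf i|=p$ have disjoint supports, so the derivatives of order $j$ of their sum are $O(\lambda^{(\mu-j)p})$. By interpolation, the $C^{j,\gamma}$ norm of that sum is $O(\lambda^{(\mu-j-\gamma)p})$. The series therefore converges in $C^{j,\gamma}$ whenever $j+\gamma<\mu$. Outside $\mathcal K$ it is locally finite.

Choose $w\in C_c^\infty(\operatorname{int}Q)$ equal to $i/N$ near $Q_i$ for each $i$. The support of $dw$ is a compact subset of $\Sigma$. Choose $\chi,\chi_1\in C_c^\infty(\Sigma)$ with $\chi=1$ on that support and $\chi_1=1$ near the support of $\chi$. Put

$$W=T_{a+b}w,\qquad\varphi=T_a(\chi_1w),\qquad\psi=T_b\chi .$$

Then $W,\varphi\in C^{k,\alpha}$ and $\psi\in C^{0,\beta}$. Since $\chi\,d(\chi_1w)=dw$ and the sets $S_{\mathbf i}(\Sigma)$ are disjoint, termwise differentiation gives

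$$dW=\psi\,d\varphi. \tag{6.1}$$

On $\mathcal K$ we have $\varphi=0$. At the point of $\mathcal K$ with address $i_1i_2\dots$ we have $W=\sum_{p\ge1}i_pN^{-p}$. Hence $W(\mathcal K)=[0,1]$.

Set

$$X=(W,\varphi),\qquad A=W,\qquad\mathcal Y=(0,-\psi).$$

By (6.1) this is a sheet. The set $D$ contains $X(\mathcal K)=[0,1]\times\{0\}$. Every conjugate vector has first component zero, so the Hilbert integral along this segment vanishes for every selection. But $J$ changes by $1$ along it.

(b) The map $X$ is smooth outside $\mathcal K$, and its rank is at most one by (6.1). By Sard's theorem $D$ is a null set in the plane, so it is nowhere dense. We can therefore choose a sequence of disjoint closed discs in $\mathbb R^2\setminus D$ whose radii tend to zero and which accumulate at every point of $D$.

Let $\ell$ be $R$ times the distance to the complement of the union of their interiors, where $R=1+\max|\psi|$. Then $\ell$ is Lipschitz and vanishes on $D$. In each disc its gradient takes every value of norm $R$. Hence $\partial\ell(x)$ is the closed disc of radius $R$ about $0$ for every $x\in D$.

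Consider the problem with

$$U=[-1,1],\qquad f(x,u)=(u,0),\qquad f^0(x,u)=u^2/2,\qquad l(x)=x_1+\ell(x),$$

and the family

$$x(t,\sigma)=X(\sigma),\qquad y(t,\sigma)=(0,-\psi(\sigma)),\qquad u(t,\sigma)=0\qquad(0\le t\le1).$$

Here $H(x,y,u)=-u^2/2$, so (1.1) holds. Moreover $-y(1,\sigma)\in(1,0)+\partial\ell(X(\sigma))=\partial l(X(\sigma))$. The cost of the line through $x$ is $x_1$, so the family is synchronized.

Along the family, $u$, $f$ and $f^0$ vanish, $x$ and $l(x(1,\sigma))=W(\sigma)$ are of class $C^1$, and $y$ is continuous and bounded. This gives H1–H3, H5 and H6. The set $D$ is covered by this one family, so no decomposition has to be repaired.

The line through $(1,0)$ has cost $1$. The control $u=-1$ gives the trajectory $(1-t,0)$, which lies in $D$ and has cost $1/2$. ∎

## 7. Conclusions

1. Let $k\ge1$ and $\alpha,\beta\in[0,1]$. Consider compact synchronized families of multiplicity at most $d$, with state and cost of class $C^{k,\alpha}$ and a single-valued conjugate vector of class $C^{0,\beta}$. By the Corollary and Theorem 6.1, all such families cover exact sets if and only if $k+\alpha+\beta\ge d$.

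2. The smoothness assumed in [12] is the case $k=1$, $\alpha=\beta=0$. With this smoothness, continuous cost and H6, neither H4 nor repairability is needed when all multiplicities are at most one. At multiplicity two, H4 cannot simply be omitted, but a Lipschitz conjugate vector can replace it.

3. For arbitrary sets of conjugate vectors and $d\ge2$, the class $C^d$ in R1 cannot be lowered to $C^{d-1,\alpha}$ with $\alpha<1$. The class $C^{d-1,1}$ is covered here only for a single-valued continuous conjugate vector.
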